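# Decision Quality As a Function of Error Independence on Game Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nau proved that on infinitely many game trees, a deep minimax search does no better than a random choice of move. His theorem assumes that the exponentially many errors made by the evaluation function are mutually independent. This paper determines how far that assumption can be weakened. We keep the requirement that the highest and lowest evaluations occur on both won and lost positions, but assume only that every $k$ of the errors are independent.

When the branching factor is constant and sufficiently large, and the search depth $d$ is large, the threshold is half the depth. If $k\ge(\frac12+\epsilon)d$, the decision must be nearly random. If $k\le(\frac12-\epsilon)d$, there are $k$-wise independent errors, with the same individual distributions, under which every search of depth at least $d$ chooses correctly.

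We also treat fixed branching factors, with $b\ge2$ moves for the last player in the search and $a\ge2$ for the opponent. Under the analogue of Nau's condition for pathology, the threshold is of order $d$ if $b\le a$, and of order $d^{1/\log_2(1+\log_a b)}$ if $b>a$.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory—*trees*; G.3 [Probability and Statistics]; I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Theory

**Additional Key Words and Phrases:** AND–OR trees, limited independence, minimax, pathology

## 1. Introduction

A program that cannot search a game to its end stops at some depth, estimates the positions found there, and backs up the estimates by minimaxing. Nau [7] showed that this can fail badly. In his trees $G(m,n)$, a player who can win has $m$ good moves and $n$ bad ones. Suppose the evaluation errors are independent, and the extreme evaluations occur on both won and lost positions. Then on all but finitely many of these trees, the probability of a good move tends to $m/(m+n)$ as the depth grows. Such behavior is called *pathology*.

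Related results were obtained by Beal [3] and Pearl [12], and Nau [8] extended the theory to other trees of large constant branching factor. Explanations of why ordinary games escape pathology have often relied on similarity between nearby positions [6, 9].

Mutual independence of all the errors in a search is a very strong hypothesis. Suppose we know only that every $k$ of them are independent. Must the search still be pathological?

We show that on trees of large constant branching factor, and for large $k$, pathology is forced up to a depth of about $2k$ and no further. Beyond that depth, the probability of a correct decision at a given node can be *any function of the depth whatever*. In particular, minimax can play perfectly with an evaluation function any $k$ of whose values are pure noise.

For fixed branching factors, under the analogue of Nau's condition for pathology, we find the threshold to within a constant factor. It is linear in the depth on every $G(m,n)$ covered by Nau's theorem. When the last player has more moves than the opponent, it is a fractional power of the depth.

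The closest earlier work concerns Boolean functions. Benjamini, Gurel-Gurevich, and Peled [4] asked how much independence is needed to preserve the sharp threshold of a monotone function. They treated majority, tribes, and percolation, and constructed open paths in trees with independence logarithmic in the height. Our construction must conceal an entire strategy, which has exponentially many paths. The case of a single AND gate was studied in [4] and by Peled, Yadin, and Yehudayoff [13]. The general upper bounds of Bazzi [2] and Braverman [5] are designed for circuits of bounded depth. We have found no earlier determination of the threshold for deep AND–OR trees.

Two duality lemmas used below adapt arguments of O'Donnell and Zhao [11] and Austrin and Håstad [1]. The new ingredients are a construction that cancels the correlations caused by a planted strategy one order at a time, and a matching bound obtained by repeated squaring.

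Section 2 describes the model, and Section 3 translates it into Boolean formulas. Section 4 gives the construction and the matching bounds. Section 5 applies them to decisions, and Section 6 discusses the results. A short glossary follows.

## 2. A Mathematical Model

2.1. GAMES AND DECISIONS. Our game trees are infinite. The players Max and Min alternate, and each has a fixed number of moves, at least two. The two numbers may differ. As in [7], results about a depth $d$ search also apply to finite truncations that extend beyond that depth.

Each node has a sign, "+" for a win for Max and "−" for a win for Min. A node where Max moves is "+" exactly when some child is "+". A node where Min moves is "+" exactly when all its children are. The signs are otherwise arbitrary.

A node $g$ is *critical* if it has children of both signs. A move from $g$ is *correct* if it leads to a win for the mover. We write $\rho(g)$ for the fraction of moves that are correct. On $G(m,n)$ both players have $m+n$ moves, and $\rho(g)=m/(m+n)$.

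For an evaluation function $e$, put $e_0=e$. Let $e_{j+1}(g)$ be the maximum or minimum of $e_j$ over the children of $g$, according as Max or Min moves at $g$. A *depth $d$ search* chooses uniformly among the children with the best value of $e_{d-1}$. The probability that this move is correct is $D(g,e,d)$. The player who makes the $d$th move from $g$ is the *last player*.

2.2. ERRORS WITH LIMITED INDEPENDENCE. Fix probability functions $f^+$ and $f^-$ on a finite set of numbers with least element $h$ and greatest element $h'>h$. We assume throughout that

$$\pi=\min\{f^+(h),\,f^+(h'),\,f^-(h),\,f^-(h')\}>0. \tag{2.1}$$

Thus $\pi\le\frac12$. Every nonconstant evaluation function that is "symmetrically bounded" in the sense of [7] satisfies (2.1).

*Definition* 2.1. Let $k\ge1$. A *$k$-wise evaluation function* is a family of random variables $e(g)$, one for each node, such that

1. $e(g)$ has distribution $f^+$ on "+" nodes and $f^-$ on "−" nodes; and
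2. the values at any $k$ distinct nodes are independent.

The signs are fixed, so condition (2) says equally that any $k$ errors are independent. Any $k$ evaluations have exactly the joint distribution that they have under full independence.

## 3. Searches As Boolean Formulas

3.1. THE BASIC DEFINITION. Let $a,b\ge2$ be integers. Let $H_0$ be the AND of $b$ bits. Let $H_{t+1}$ be the AND of $b$ ORs, each of which is applied to $a$ copies of $H_t$. All the copies have disjoint variables.

The formula $H_t$ describes $2t+1$ levels of a game in which the last player has $b$ moves and the opponent has $a$. It equals 1 exactly when the opponent can force the play to a leaf whose bit is 1.

For $s\le t$, the formula $H_t$ contains $(ab)^{t-s}$ copies of $H_s$, which we call *$s$-blocks*. The variables of a block $v$ are written $y_v$. By induction, if $H_t=1$, then at least $b^{t-s}$ of the $s$-blocks equal 1.

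For $0<p<1$, let $M_k(t,p)$ be the maximum of $\Pr[H_t=1]$ over all $k$-wise independent inputs whose bits have mean $p$. It is nonincreasing in $k$. It also bounds $\Pr[H_t=1]$ when the means are *at most* $p$, since the means can be raised to $p$ by independently changing zeros to ones. Markov's inequality, applied to the number of $s$-blocks equal to 1, gives

$$M_k(t,p)\le a^{t-s}M_k(s,p)\qquad(s\le t). \tag{3.1}$$

Let $x_t(p)$ be $\Pr[H_t=1]$ for fully independent bits. Then

$$x_0=p^b,\qquad x_{t+1}=(1-(1-x_t)^a)^b.$$

We call $p$ *subcritical* if $x_t(p)\to0$. Since $x_{t+1}\le(ax_t)^b$ and $b\ge2$, we have $a^2x_{t+1}\le(a^2x_t)^b$. Hence

$$a^2x_s\le\tfrac12\quad\text{implies}\quad x_t\le2^{-2^{t-s}}\ \text{ for all }t\ge s. \tag{3.2}$$

When $a=b$, Theorem 4.2 of [7] shows that $1-\pi$ is subcritical exactly when $\pi>w(b)$, where $w(b)$ is the root in $(0,1)$ of $(1-(1-w)^b)^b=w$. This is the hypothesis of Nau's pathology theorem.

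For $b\ge a$ we put $\theta=\log_2(1+\log_ab)\ge1$. Our threshold exponent will be

$$\alpha=\begin{cases}1&\text{if }b\le a,\\ 1/\theta&\text{if }b>a.\end{cases} \tag{3.3}$$

3.2. POLYNOMIALS AND DENSITIES. From now on, $\mathbf E$ and the norms $\|\cdot\|_r$ refer to fully independent bits of mean $p$. The functions

$$\chi_S(y)=\prod_{i\in S}\frac{y_i-p}{\sqrt{p(1-p)}}$$

form an orthonormal basis. *Level $j$* of a function $F$, written $F^{=j}$, is its projection on the span of the $\chi_S$ with $|S|=j$. We say that $F$ *starts at level $\ell$* if $F^{=j}=0$ for $0\le j<\ell$.

A *density* is a function $\mu\ge0$ with $\mathbf E\mu=1$. It defines a $k$-wise independent distribution with means $p$ exactly when its levels $1,\dots,k$ vanish.

Put $K=9/\min(p,1-p)$, so that $K\ge18$. The hypercontractive inequality [10, Theorem 10.21] gives the first of the following bounds for every polynomial $Q$ of degree at most $q$:

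$$\mathbf EQ^4\le K^q(\mathbf EQ^2)^2,\qquad \|Q\|_2\le K^{q/2}\|Q\|_1. \tag{3.4}$$

The second follows from the first and Hölder's inequality $\mathbf EQ^2\le(\mathbf E|Q|)^{2/3}(\mathbf EQ^4)^{1/3}$.

The next two lemmas use the methods of [11] and [1], respectively.

**LEMMA 3.1.** *If $\phi=\phi^{=\ell}$, then there is a function $\psi$ of the same variables such that $\|\psi\|_\infty\le K^\ell\|\phi\|_2$ and $\psi-\phi$ starts at level $2\ell+1$.*

PROOF. By (3.4), every $Q$ of degree at most $2\ell$ satisfies $|\mathbf E\phi Q|\le K^\ell\|\phi\|_2\|Q\|_1$. By the Hahn–Banach theorem, the functional $Q\mapsto\mathbf E\phi Q$ extends to all functions with the same bound. Let $\psi$ represent the extension. □

**LEMMA 3.2.** *If $x_t(p)<K^{-k}/4$, then some $k$-wise independent distribution with means $p$ is supported on $\{H_t=0\}$.*

PROOF. Otherwise the origin lies outside the convex hull of the vectors $(\chi_S(y))_{1\le|S|\le k}$ with $H_t(y)=0$. A separating hyperplane gives a polynomial $Q$ of degree at most $k$, with $\mathbf EQ=0$, that is positive wherever $H_t=0$. By the Cauchy–Schwarz inequality and (3.4),

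$$\tfrac12\|Q\|_1=\mathbf E\max(-Q,0)\le\sqrt{x_t}\,\|Q\|_2\le\sqrt{x_tK^k}\,\|Q\|_1.$$

Since $Q\ne0$, this contradicts the hypothesis. □

## 4. Preliminary Theorems

4.1. CONCEALING A STRATEGY. We want a $k$-wise independent distribution supported on $\{H_t=1\}$. For subcritical $p$, this set has doubly exponentially small probability under full independence.

Choosing a random strategy and setting its leaves to 1 creates correlations of every order. We cancel them one order at a time, using subtrees that the strategy does not enter. The key point is that once levels $1,\dots,\lfloor\ell/2\rfloor$ are gone, no new level $\ell$ term can involve two different blocks. From then on, level $\ell$ is spread over more and more blocks, until each block's share is small enough to be cancelled by a nonnegative density.

Put $\lambda=\max(1,b/a)$ and $\gamma=\sqrt{ab/\lambda}$.

*Definition* 4.1. A *schedule* consists of integers $0=T(0)<T(1)<\cdots$ and positive numbers $1=C_0,C_1,C_2,\dots$ such that

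$$C_{j+1}\ge8K\sqrt b\,C_j\qquad(j\ge0), \tag{4.1}$$

$$C_{i+j}\ge100\,T(i)^2\,\lambda^{T(i)/2}\,C_iC_j\qquad(1\le i\le j), \tag{4.2}$$

$$\gamma^{\,T(\ell)-1-s}\ge K^\ell C_\ell\,\lambda^{s/2}\qquad(\ell\ge1,\ s=T(\lfloor\ell/2\rfloor)). \tag{4.3}$$

Here $T(\ell)$ is the stage by which level $\ell$ will have been cancelled.

**THEOREM 4.1.** *For any schedule, $M_k(t,p)=1$ whenever $t\ge T(k)$.*

PROOF. Let $\ell(t)$ be the integer $\ell$ with $T(\ell-1)\le t<T(\ell)$. For a function $F$ of mean zero, define the norm

$$[F]_t=\lambda^{-t/2}\sum_{j\ge1}\frac{\|F^{=j}\|_2}{C_j}.$$

We construct densities $\mu_t=1+F_t$, supported on $\{H_t=1\}$, with the following properties.

(A) $F_t$ starts at level $\ell(t)$.

(B) If $j\ge1$ and $s=T(\lfloor j/2\rfloor)\le t$, then $F_t^{=j}=\sum_v\phi(y_v)$, where $v$ runs over the $s$-blocks and $\phi=\phi^{=j}$ is the same function for every block.

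(C) $[F_t]_t\le1$.

The theorem follows from (A), since $t\ge T(k)$ implies $\ell(t)>k$.

*The first density.* Let $\mu_0=\prod_{i=1}^b(y_i/p)$. Properties (A) and (B) are immediate. Also,

$$\|F_0^{=j}\|_2^2=\binom bj\Bigl(\frac{1-p}p\Bigr)^j\le(bK/9)^j.$$

By (4.1), $[F_0]_0\le\sum_{j\ge1}(24\sqrt K)^{-j}\le1/100$.

Now suppose that $\mu_0,\dots,\mu_t$ have been constructed. Write

$$F=F_t,\qquad \ell=\ell(t),\qquad \eta=\eta_t=\frac1{100(t+1)^2}.$$

*Two norm estimates.* Let $\tau$ be $t$ or $t+1$. Suppose $X$ and $Y$ start at level $\ell$ and have disjoint variables. Then $X^{=i}Y^{=j}$ lies in level $i+j$ and has $L^2$ norm $\|X^{=i}\|_2\|Y^{=j}\|_2$. For $i,j\ge\ell$ we have $T(\min(i,j))\ge t+1$, so (4.2) gives $\lambda^{\tau/2}C_iC_j\le\eta C_{i+j}$. Summing over $i$ and $j$,

$$[XY]_\tau\le\eta[X]_\tau[Y]_\tau. \tag{4.4}$$

Next take $B$ copies $X_1,\dots,X_B$ of $X$ on disjoint variables, and suppose $\sqrt B\,[X]_\tau\le2$. Products over different subsets of the copies involve disjoint collections of basis functions, so they are orthogonal at each level. In particular, $[\sum_vX_v]_\tau=\sqrt B\,[X]_\tau$. Write

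$$\prod_{v=1}^B(1+X_v)=1+\sum_vX_v+R.$$

Then $R$ starts at level $2\ell$. By orthogonality and (4.4),

$$[R]_\tau\le\sum_{r\ge2}\binom Br^{1/2}\eta^{r-1}[X]_\tau^r\le\sum_{r\ge2}\eta^{r-1}2^r\le8\eta. \tag{4.5}$$

*The cancelling density.* We define a density $\nu=1+N$ on the variables of $H_t$, and a number $\kappa_t$. If $t+1<T(\ell)$, put $N=0$ and $\kappa_t=0$.

Suppose instead that $t+1=T(\ell)$. Put $\kappa_t=8^{-\ell}$ and $s=T(\lfloor\ell/2\rfloor)$. Then $s\le T(\ell-1)\le t$. By (B), $F^{=\ell}=\sum_v\phi(y_v)$, summed over $B=(ab)^{t-s}$ blocks. By (C),

$$\sqrt B\,\|\phi\|_2=\|F^{=\ell}\|_2\le\lambda^{t/2}C_\ell.$$

Together with (4.3), this gives

$$K^\ell\|\phi\|_2\le K^\ell C_\ell\,\lambda^{s/2}\gamma^{-(t-s)}\le1.$$

Let $\psi$ be given by Lemma 3.1. Since $|\psi|\le1$ and $\mathbf E\psi=0$, the function

$$\nu=\prod_v(1-\psi(y_v))$$

is a density. Each level of $\psi$ has $L^2$ norm at most $K^\ell\|\phi\|_2$. Hence, by (4.1),

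$$\sqrt B\,[\psi-\phi]_t\le K^\ell\sum_{j>2\ell}\frac{C_\ell}{C_j}\le K^\ell\sum_{i>\ell}(8K)^{-i}\le\kappa_t.$$

Also $\sqrt B\,[\phi]_t\le1$, so (4.5) applies to $X=-\psi$. It shows that

$$N=-F^{=\ell}+W,\qquad W\text{ starts at level }2\ell,\qquad [W]_t\le\kappa_t+8\eta. \tag{4.6}$$

Removing a level from $F$ cannot increase its norm. Thus in both cases $N$ starts at level $\ell$, and

$$[N]_t\le2,\qquad [F+N]_t\le[F]_t+\kappa_t+8\eta. \tag{4.7}$$

*The next density.* Consider an OR of $a$ copies of $H_t$, with variable sets $y^1,\dots,y^a$, indexed modulo $a$. Give it the density

$$1+J=\frac1a\sum_{i=1}^a\mu_t(y^i)\,\nu(y^{i+1}).$$

The OR equals 1 on the support of this density. Let $\mu_{t+1}$ be the product of $b$ copies of $1+J$, one for each OR beneath the root. Then $\mu_{t+1}$ is a density supported on $\{H_{t+1}=1\}$.

*Verification of* (A) *and* (B). We have

$$J=\frac1a\sum_i(F+N)(y^i)+\frac1a\sum_iF(y^i)N(y^{i+1}). \tag{4.8}$$

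The first sum starts at level $\ell$ and the second at level $2\ell$. Therefore

$$F_{t+1}^{=j}=\frac1a\sum_{t\text{-blocks }v}(F+N)^{=j}(y_v)\qquad(j<2\ell).$$

For these $j$, the function $(F+N)^{=j}$ equals $F^{=j}$, with one exception: it is zero when $j=\ell$ and $t+1=T(\ell)$. This proves (A). It also proves (B) for $j<2\ell$, because then $T(\lfloor j/2\rfloor)\le t$ and (B) holds for $F$. For $j\ge2\ell$ we have $T(\lfloor j/2\rfloor)\ge t+1$, so (B) is either vacuous or concerns a single block.

*Verification of* (C). If $a\ge3$, the terms of the second sum in (4.8) are orthogonal at each level. If $a=2$, the triangle inequality loses a factor of $\sqrt2$. In either case, (4.4) and (4.7) give

$$\sqrt a\,[J]_t\le[F+N]_t+\sqrt2\,\eta[F]_t[N]_t\le[F]_t+\kappa_t+11\eta\le2.$$

Since $b/\lambda\le a$, we have $\sqrt b\,[J]_{t+1}\le\sqrt a\,[J]_t$. Applying (4.5) with $\tau=t+1$ yields

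$$[F_{t+1}]_{t+1}\le[F_t]_t+\kappa_t+19\eta_t.$$

The same inequality holds at all earlier stages. Each level is cancelled only once, so

$$[F_{t+1}]_{t+1}\le\frac1{100}+\sum_{i\ge1}8^{-i}+\frac{19}{100}\sum_{i\ge1}i^{-2}<1.\qquad\square$$

4.2. TWO SCHEDULES. It remains to find schedules that grow as slowly as possible.

**THEOREM 4.2.** *Let $0<p<1$.*

1. *There is a constant $c$, depending only on $p$, such that if $b\le a$, then $M_k(t,p)=1$ whenever*
$$t\ge(1+c/\ln b)\,k+2\log_2k+3.$$
2. *If $b>a$, there is a constant $c'$, depending only on $a$, $b$, and $p$, such that $M_k(t,p)=1$ whenever $t\ge c'k^\theta$.*

PROOF. (1) Here $\lambda=1$ and $\gamma\ge b$. Choose $Z\ge4$, depending only on $K$, so that

$$Z\ge400\,(4+2\log_2(8K^2Z))^2.$$

Put $A=8KZ\sqrt b$ and $\sigma=2\log_b(KA)=1+2\log_b(8K^2Z)$. For $j\ge1$ define

$$C_j=\frac{A^j}{Zj^2},\qquad T(j)=\lceil\sigma j\rceil+2(\lfloor\log_2j\rfloor+1).$$

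The sequence $T$ is strictly increasing because $\sigma\ge1$. Condition (4.1) holds because $C_{j+1}/C_j\ge A/Z$ for all $j\ge0$. For $i\le j$,

$$\frac{C_{i+j}}{C_iC_j}=\frac{Zi^2j^2}{(i+j)^2}\ge\frac{Zi^2}4\ge100(\sigma+3)^2i^2\ge100\,T(i)^2,$$

which is (4.2). Finally,

$$T(\ell)-1-T(\lfloor\ell/2\rfloor)\ge\sigma\ell/2\qquad\text{and}\qquad \gamma^{\sigma\ell/2}\ge(KA)^\ell\ge K^\ell C_\ell.$$

This gives (4.3). Theorem 4.1 now gives the claim, with $c=2\ln(8K^2Z)$.

(2) Here $\gamma=a$ and $\theta>1$. Put $\Lambda=\log_a\lambda=2^\theta-2>0$. For a large constant $L$, define

$$T(j)=\lceil L^3j^\theta-Lj\rceil,\qquad \log_aC_j=\tfrac12L^3j^\theta-L^2j.$$

Note that $T(j)\le L^3j^\theta$. Since $(j+1)^\theta-j^\theta\ge1$, the sequence $T$ is strictly increasing and (4.1) holds when $L$ is large.

The quantity $(i+j)^\theta-i^\theta-j^\theta$ increases with $j$, so it is at least $\Lambda i^\theta$ when $i\le j$. Thus

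$$\log_a\frac{C_{i+j}}{\lambda^{T(i)/2}C_iC_j}\ge\frac\Lambda2\bigl(L^3i^\theta-T(i)\bigr)\ge\frac\Lambda2(Li-1).$$

Since $T(i)\le(Li)^{3+\theta}$, the right side exceeds $\log_a(100\,T(i)^2)$ for all $i\ge1$ once $L$ is large. This is (4.2).

For $s=T(\lfloor\ell/2\rfloor)$ we have $(1+\Lambda/2)s=2^{\theta-1}s\le\frac12L^3\ell^\theta$. Therefore

$$T(\ell)-1-(1+\Lambda/2)s-\log_aC_\ell\ge(L^2-L)\ell-1\ge\ell\log_aK$$

when $L$ is large. This is (4.3). Apply Theorem 4.1, with $c'=L^3$. □

4.3. EXPOSING A STRATEGY. We now prove matching bounds. A *majorant* of $H_s$ is a polynomial $P$ with $P\ge H_s$ at every input. If its degree is at most $k$, it has the same expectation under every $k$-wise independent distribution with means $p$. Hence

$$M_k(s,p)\le\mathbf EP\le\|P\|_2.$$

**LEMMA 4.3.** *Let $P$ be a majorant of $H_s$ of degree at most $q$. Let $u\ge0$ be an integer with $a^u\,\mathbf EP\le\frac12$. Then $H_{s+u}$ has a majorant $P'$ of degree at most $2q$ such that*

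$$\mathbf EP'\le4(a/b)^u\|P\|_2^2.$$

*If also $(ab)^u\ge K^q$, then $\|P'\|_2\le8(a/b)^u\|P\|_2^2$.*

PROOF. Let $S=\sum_v(P(y_v)-\mathbf EP)$, summed over the $B=(ab)^u$ $s$-blocks, and put $P'=4b^{-2u}S^2$. If $H_{s+u}=1$, then at least $b^u$ blocks have $P(y_v)\ge1$, and the rest have $P(y_v)\ge0$. In that case $S\ge b^u-B\,\mathbf EP\ge b^u/2$. Thus $P'$ is a majorant.

Let $V\le\|P\|_2^2$ be the variance of $P$. Then $\mathbf ES^2=BV$, which gives the first bound. By (3.4), $\mathbf ES^4\le3B^2V^2+BK^qV^2$. If $B\ge K^q$, this is at most $4B^2V^2$, which gives the second. □

**COROLLARY 4.3.1.** *Let $b\ge a$. Suppose $H_{s_0}$ has a majorant of degree at most $q$ and $L^2$ norm at most $a^{-u_0}/8$, where $u_0$ is a positive integer with $(ab)^{u_0}\ge K^q$. Define*

$$u_{i+1}=\lfloor2^\theta u_i\rfloor,\qquad s_{i+1}=s_i+u_i.$$

*Then for each $i$, $H_{s_i}$ has a majorant $P_i$ of degree at most $2^iq$ with $\|P_i\|_2\le a^{-u_i}/8$.*

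PROOF. Since $u_i\ge2^iu_0$, we have $(ab)^{u_i}\ge K^{2^iq}$. Lemma 4.3 therefore applies to $P_i$ with $u=u_i$. Since $ab=a^{2^\theta}$, it gives $\|P_{i+1}\|_2\le(ab)^{-u_i}/8\le a^{-u_{i+1}}/8$. □

**THEOREM 4.4.** *For every $p\in(0,1)$ and $\delta>0$, there are $b_0$ and $k_0$ such that if $a=b\ge b_0$, $k\ge k_0$, and $t\ge k/2$, then*

$$M_k(t,p)\le b^{\,t-(1-\delta)k}.$$

PROOF. Fix an integer $U\ge\max(3,4/\delta)$, and let $k_0=U^2$. Choose $i\ge0$ so that $U+1\le k/2^{i+1}<2(U+1)$. Put $u=\lfloor k/2^{i+1}\rfloor-1$ and $q=2u+2$. Then $U\le u\le2U$ and $2^iq\le k$.

Since $q$ is even, the polynomial

$$P=\Bigl(\frac{\sum_{j=1}^b(y_j-p)}{(1-p)b}\Bigr)^q$$

is a majorant of $H_0$. Hoeffding's inequality states that $\Pr[\,|\sum_j(y_j-p)|\ge x\sqrt b\,]\le2e^{-2x^2}$. Integrating gives $\|P\|_2\le c\,b^{-q/2}=c\,b^{-u-1}$, where $c$ depends only on $U$ and $p$. If $b$ is large in terms of $U$ and $p$, it follows that $\|P\|_2\le b^{-u}/8$ and $b^{2u}\ge K^q$.

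Apply Corollary 4.3.1 with $s_0=0$ and $u_0=u$. Here $\theta=1$, so $u_i=2^iu$ and $s_i=(2^i-1)u\le k/2\le t$. By (3.1),

$$M_k(t,p)\le b^{\,t-s_i-u_i}.$$

Finally,

$$s_i+u_i=2^{i+1}u-u\ge k-2^{i+2}-2U\ge(1-4/U)k.\qquad\square$$

**THEOREM 4.5.** *Let $p$ be subcritical. There is a constant $c$, depending only on $a$, $b$, and $p$, such that $M_k(t,p)\le c\,a^{-t}$ whenever $t\ge1$ and $k\ge c\,t^\alpha$.*

PROOF. It suffices to prove the bound for one value $p_0>0$ of our choosing. To see this, fix $s$ with $a\,x_s(p)\le p_0$. Then $H_{s+1+t}$ is $H_t$ applied to ORs of $s$-blocks. Each such OR has $r=(ab)^{s+1}$ variables. If the inputs are $rk$-wise independent, the ORs are $k$-wise independent and have means at most $p_0$. Hence

$$M_{rk}(s+1+t,p)\le M_k(t,p_0).$$

The factor $r$, the shift $s+1$, and any bounded range of $t$ can be absorbed into $c$.

Suppose first that $b\le a$, and take $p_0=a^{-3}$. Choose $j$ with $b^j\le t<b^{j+1}$, and put $q=b^{j+1}\le bt$. In $H_j$ the opponent has $a^{b+\cdots+b^j}\le a^q$ strategies, each reaching $q$ leaves. A union bound gives $M_q(j,p_0)\le(ap_0)^q=a^{-2q}$. By (3.1), $M_q(t,p_0)\le a^{t-2q}\le a^{-t}$.

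Now suppose that $b>a$. Choose an integer $u\ge2$ with $(b/a)^u\ge324$, and take $p_0=a^{-u}/2$. For this mean, $K=18a^u$ and $(ab)^u\ge K^2$. A single variable is a majorant of $H_0$, with mean and squared norm $p_0$. By Lemma 4.3, $H_u$ has a majorant of degree at most 2 and norm at most $4b^{-u}\le a^{-u}/8$.

Apply Corollary 4.3.1 with $q=2$ and $s_0=u_0=u$. Since $u_{i+1}\ge2u_i$, induction gives $s_i\le u_i$. Since $u_{i+1}-1\ge2^\theta(u_i-1)$, we also have $u_i\ge2^{\theta i}$.

Given $t\ge s_1$, choose $i\ge1$ with $s_i\le t<s_{i+1}$. Then $2^{\theta(i-1)}\le u_{i-1}\le t\le2u_i$. Apply the first part of Lemma 4.3 to $P_i$, with $t-s_i$ in place of $u$. It gives a majorant of $H_t$ whose degree is at most $2^{i+2}\le8t^{1/\theta}$ and whose mean is at most $a^{-2u_i}\le a^{-t}$. □

## 5. The Central Results

We return to games. For a search depth $d\ge2$, put $t=\lfloor d/2\rfloor-1$, so that $d-1$ is $2t+1$ or $2t+2$.

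**LEMMA 5.1.** *Fix a player who has $b$ moves and whose opponent has $a$ moves.*

1. *If this player is last in a depth $d$ search from a critical node $g$, then every $k$-wise evaluation function satisfies*
$$|D(g,e,d)-\rho(g)|\le ab\,M_k(t,1-\pi).$$
2. *Suppose that $M_k(t,\pi)=1$ and $x_t(1-\pi)<(\pi/9)^k/4$. Prescribe a value $z(g')\in\{h,h'\}$ at every node $g'$ from which this player makes the $(d-1)$st move. Then some $k$-wise evaluation function satisfies $e_{d-1}(g')=z(g')$ at all these nodes with probability 1. If $a=b$, values may be prescribed at all nodes.*

PROOF. (1) There are at most $ab$ nodes at depth $d-2t-1$ below $g$, and each is the root of a copy of $H_t$. Give a leaf of the search the bit 0 if it receives the last player's best value, and the bit 1 otherwise. These bits are $k$-wise independent and have means at most $1-\pi$.

Except with probability at most $ab\,M_k(t,1-\pi)$, every copy of $H_t$ equals 0. In that event all children of $g$ receive the last player's best value, and the move is chosen uniformly.

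(2) The depth $d-1$ descendants of $g'$ form the leaves of either one or $a$ copies of $H_t$. On each copy we choose a random set of *marked* leaves.

If $z(g')$ is the opponent's best value, draw $k$-wise independent bits of mean $\pi$ with $H_t=1$, and mark the ones. If it is the fixed player's best value, use Lemma 3.2 to draw $k$-wise independent bits of mean $1-\pi$ with $H_t=0$, and mark the zeros. In both cases the marks are $k$-wise independent, each leaf is marked with probability $\pi$, and the player who prefers $z(g')$ can force the play to a marked leaf.

By (2.1), the required distribution at a leaf is a mixture of a point mass at $z(g')$, with weight $\pi$, and a residual distribution. Give marked leaves the value $z(g')$, and evaluate the others independently from their residual distributions. The evaluations are then $k$-wise independent with the required distributions. The root of each copy has minimax value $z(g')$, and hence so does $g'$.

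Distinct nodes have disjoint sets of depth $d-1$ descendants. We may therefore treat all copies independently, and evaluate any remaining nodes independently. An independent union of $k$-wise independent families is $k$-wise independent. If $a=b$, the construction applies to both players at once. □

**THEOREM 5.2.** *Let $0<\epsilon<\frac12$. There are $b_0$ and $d_0$, depending only on $\epsilon$ and $\pi$, such that the following statements hold for every $d\ge d_0$ and every game tree in which both players have $b\ge b_0$ moves.*

1. *If $k\ge(\frac12+\epsilon)d$, then every $k$-wise evaluation function satisfies*
$$|D(g,e,d)-\rho(g)|\le b^{-\epsilon d/2}$$
*at every critical node $g$.*
2. *If $k\le(\frac12-\epsilon)d$, then some $k$-wise evaluation function has $D(g,e,d')=1$ for every critical node $g$ and every $d'\ge d$. Another has $D(g,e,d)=0$ for every critical node $g$.*

PROOF. (1) We may assume $k=\lceil(\frac12+\epsilon)d\rceil$. For large $d$ we then have $t\ge k/2$. Apply Theorem 4.4 with $p=1-\pi$ and $\delta=\epsilon/4$. By Lemma 5.1(1), for large $d$,

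$$|D(g,e,d)-\rho(g)|\le b^{\,2+t-(1-\delta)k}\le b^{\,1-3\epsilon d/4}\le b^{-\epsilon d/2}.$$

(2) For large $b$ and $d$, Theorem 4.2(1) gives $M_k(t,\pi)=1$, and also $k\le t$. Take $b$ large enough that $b^2(1-\pi)^b\le\frac12$. By (3.2), for large $d$,

$$x_t(1-\pi)\le2^{-2^t}<(\pi/9)^t/4\le(\pi/9)^k/4.$$

Thus Lemma 5.1(2) applies.

Prescribe $z=h'$ on "+" nodes and $z=h$ on "−" nodes. This assignment obeys the minimax recursion, so $e_{d-1}=z$ implies $e_j=z$ for every $j\ge d-1$. Every search of depth at least $d$ then chooses correctly.

If $h$ and $h'$ are exchanged in the prescription, a depth $d$ search ranks every incorrect move above every correct one. □

**COROLLARY 5.2.1.** *Under the assumptions of Theorem 5.2(2), let $g$ be a critical node and let $r_d,r_{d+1},\dots$ be any numbers in $[0,1]$. Then some $k$-wise evaluation function has $D(g,e,j)=r_j$ for all $j\ge d$.*

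PROOF. Theorem 5.2(2) applies at every depth $j\ge d$. On the depth $j$ descendants of $g$, use its first evaluation function with probability $r_j$ and its second otherwise. The two have the same distribution on every set of $k$ nodes, so their mixture is $k$-wise independent. Treat the different depths, and all remaining nodes, independently. □

**THEOREM 5.3.** *Fix $a,b\ge2$, suppose that $1-\pi$ is subcritical, and let $\alpha$ be as in (3.3). There are positive constants $c_1$, $c_2$, and $d_0$, depending only on $a$, $b$, and $\pi$, with the following property. Consider a search of depth $d\ge d_0$ from a critical node $g$, in which the last player has $b$ moves and the opponent has $a$.*

1. *If $k\ge c_2d^\alpha$, then every $k$-wise evaluation function satisfies*
$$|D(g,e,d)-\rho(g)|\le c_2a^{-d/2}.$$
2. *If $k\le c_1d^\alpha$, then every number in $[0,1]$ equals $D(g,e,d)$ for some $k$-wise evaluation function.*

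PROOF. Part (1) follows from Lemma 5.1(1) and Theorem 4.5.

For part (2), take $c_1$ small and $d_0$ large. Then Theorem 4.2 gives $M_k(t,\pi)=1$, and $k\le t$. Subcriticality and (3.2) give $x_t(1-\pi)<(\pi/9)^t/4$. By Lemma 5.1(2), the minimax values of the children of $g$ may be prescribed in $\{h,h'\}$. This yields evaluation functions with $D=0$ and $D=1$. Their mixtures yield all intermediate values. □

**COROLLARY 5.3.1.** *On every $G(m,n)$ satisfying Nau's hypothesis $\pi>w(m+n)$, independence of order $\Theta(d)$ is necessary and sufficient to force $D(g,e,d)$ toward $m/(m+n)$.*

PROOF. Take $a=b=m+n$ in Theorem 5.3. □

## 6. Discussion and Conclusions

6.1. SUMMARY OF RESULTS. Fix $\epsilon$ and distributions satisfying (2.1). Then Theorem 5.2 applies to all but finitely many of the $G(m,n)$. On these trees, Nau's conclusion survives if full independence of the $(m+n)^d$ errors is replaced by $(\frac12+\epsilon)d$-wise independence. It fails completely under $(\frac12-\epsilon)d$-wise independence.

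The proofs suggest an informal explanation of the constant. A statistic of degree $\ell$ can expose the planted strategy for about $\ell/2$ rounds of two moves each. Just before it fails, it can be squared, and the square lasts twice as long. Degree $k$ therefore lasts about $k/2+k/4+\cdots=k$ rounds. The construction shows that no other statistic lasts appreciably longer.

6.2. AN ODD–EVEN EFFECT. When the players have different numbers of moves, the independence needed can depend on the parity of the depth. Suppose Max has 400 moves, Min has 20, and $\pi\ge\frac13$. Applying (3.2) with $s=1$ shows that $1-\pi$ is subcritical whichever player is last. By Theorem 5.3, searches ending with a move by Min require independence of order $d$. Those ending with a move by Max require only order $d^{\log_32}$, or about $d^{0.63}$.

6.3. THE CAUSES OF PATHOLOGY. The construction permits $f^+=f^-$. In that case the joint distribution of any $k$ evaluations does not depend on the signs at all, and yet deep search is perfect. Thus the accuracy of an evaluation function, together with its correlations up to any fixed order, does not determine whether deep search will help.

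6.4. LIMITATIONS. The evaluation functions constructed here are probability distributions that depend on the true signs. They show which hypotheses a pathology theorem needs, but they do not supply a way to play an unsolved game. For fixed $a$ and $b$ we have determined the threshold only to within a constant factor, and only under the subcriticality assumption. Whether the threshold divided by $d^\alpha$ has a limit remains open.

## Glossary

| Symbol or term | Meaning |
|---|---|
| $a$, $b$ | numbers of moves of the opponent and the last player (Section 3.1) |
| $D(g,e,d)$ | probability of a correct move in a depth $d$ search (Section 2.1) |
| $H_t$ | AND–OR formula for $2t+1$ levels of search (Section 3.1) |
| $K$ | $9/\min(p,1-p)$ (Section 3.2) |
| $M_k(t,p)$ | greatest probability of $H_t=1$ under $k$-wise independence (Section 3.1) |
| majorant | polynomial lying above a formula at every input (Section 4.3) |
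| schedule | stages $T(j)$ and weights $C_j$ governing the construction (Definition 4.1) |
| subcritical | said of $p$ when $x_t(p)\to0$ (Section 3.1) |
| $\alpha$ | threshold exponent (eq. (3.3)) |
| $\pi$ | least probability of an extreme evaluation (eq. (2.1)) |
| $\rho(g)$ | probability that a random move at $g$ is correct (Section 2.1) |
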